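# Width-Free and Time-Uniform Compressibility of Neural Networks Trained with Heavy-Tailed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding $\alpha$-stable noise to stochastic gradient descent (SGD) is a simple way to obtain compressible weights. For a one-hidden-layer network of width $n$, Wan, Barsbey, Zaidi and Şimşekli proved that any fixed fraction of the columns asymptotically carries the whole norm of the weight matrix. Their theorem requires a fixed training time and a step size at most $n^{-1-\alpha/2}$, and it gives no rate. We show that, for saturating activations such as the sigmoid and $\tanh$, keeping $m$ columns gives relative error $O(m^{-(1/\alpha-1/2)})$, uniformly in the width, the step size and the training time. No weight decay or weak-interaction condition is needed, and a limit law shows that the rate is exact. For the full class of models in the earlier theorem, we find the sharp time horizon: compressibility holds for $1\le t\ll n^{(2-\alpha)/(2\alpha-2)}$ and can fail completely beyond this scale. On bounded time intervals, we also cover ReLU networks with a trained second layer. The main technical contribution is an occupation-time estimate for stable random walks with an arbitrary adapted drift concentrated near hyperplanes.

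## 1 Introduction

A network whose weight matrix is close to one with few nonzero columns is cheap to store, and this property also enters generalization bounds (Barsbey et al., 2021). It is therefore natural to ask which training algorithms produce such matrices, how many columns must be kept, and whether the answer survives long training.

One line of work derives compressibility from heavy tails. Amini et al. (2011) and Gribonval et al. (2012) treated i.i.d. sequences. Barsbey et al. (2021), Shin (2021) and Lee et al. (2022) treated networks under distributional hypotheses on the weights. Wan et al. (2023), the closest predecessor of this paper, obtained a guarantee for an actual algorithm by injecting stable noise into gradient descent. Their proof passes through a McKean–Vlasov limit and an Euler error estimate. Both steps have constants that grow exponentially in time, and the second ties the step size to the width. They left a trained second layer to future work.

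A different line constructs a small network from a given large one. Wang et al. (2026) approximate a fixed network with analytic activations by a narrow one, after recomputing the outgoing weights. Their constants depend on the size of the given weights, and their results do not concern magnitude pruning.

In this paper, we keep the algorithm and the compression criterion of Wan et al. and strengthen their main theorem in four ways.

- **Size.** The number of columns needed for error $\varepsilon$ is of order $\varepsilon^{-2\alpha/(2-\alpha)}$, instead of a fraction of $n$. This order is optimal.
- **Step size.** It need not decrease with $n$, and minibatches are allowed.
- **Time.** For saturating activations, one constant works for all training times bounded away from zero. Without saturation, we determine the exact order of the horizon.
- **Architecture.** On bounded time intervals, the activation may be ReLU and the second layer may be trained.

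Our approach compares the iterates directly with the accumulated noise. Over a bounded time interval this is elementary. Over long times it is not, because the gradient steps can add up to order $t$, while the noise has size $t^{1/\alpha}\ll t$. A saturating unit feels a sizeable gradient only near the hyperplanes orthogonal to the data, but the gradient may hold it there. We prove that, however the gradients are directed, their expected total length is at most $t^{1-1/\alpha+o(1)}$. Related questions have been studied for random walks perturbed on a finite set (Dong et al., 2023, 2024). Here the perturbation is adapted and acts on a possibly infinite family of unbounded slabs.

The counterexample beyond the critical horizon is a *Lévy ratchet*, in which symmetric stable noise creates a net current in an asymmetric periodic potential. This effect is known in physics (del-Castillo-Negrete et al., 2008; Dybiec et al., 2008; Pavlyukevich et al., 2010). We prove the discrete-time instance that we need.

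## 2 Preliminaries and Technical Background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change from line to line. Throughout,
$$\alpha\in(1,2),\qquad r=\frac1\alpha-\frac12,\qquad \gamma=\frac{2-\alpha}{2(\alpha-1)}.$$

**Stable vectors.** Let $X$ be a nonzero symmetric $\alpha$-stable vector in $\mathbb R^p$. Define its scale function $s$ by
$$\mathbb E e^{\mathrm i\langle u,X\rangle}=e^{-s(u)^\alpha}.$$
The Type-I, II and III noises of Wan et al. correspond to $s(u)=|\langle u,\mathbf 1\rangle|$, $\|u\|_\alpha$ and $\|u\|$. We use the following standard facts.

- A sum of $k$ independent copies of $X$ has the law of $k^{1/\alpha}X$.
- If $s(u)>0$, then $\langle u,X\rangle$ has a density bounded by $1/s(u)$.
- As $z\to\infty$, $\mathbb P(\|X\|>z)\sim c_Xz^{-\alpha}$ with $c_X>0$ (Samorodnitsky and Taqqu, 1994). Hence this probability is at most $Cz^{-\alpha}$ for $z>0$ and at least $cz^{-\alpha}$ for $z\ge1$.
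- The partial sums $S_k$ satisfy Lévy's inequality, $\mathbb P(\max_{j\le k}\|S_j\|>z)\le2\mathbb P(\|S_k\|>z)$.

**Compressibility.** For a matrix $W$ with $n$ columns, let $W^{(m)}$ retain the $m$ columns of largest norm and replace the others by zero. Set
$$e_m(W)=\frac{\|W-W^{(m)}\|_F}{\|W\|_F},\qquad e_m(0)=0.$$
Always $e_m(W)\le\sqrt{1-m/n}$, with equality when all columns have the same nonzero norm.

## 3 Problem Setting and the Main Result

The network is $f_\Theta(x)=\frac1n\sum_{i=1}^nh_x(\theta^i)$, where $\Theta\in\mathbb R^{p\times n}$ has columns $\theta^i$. The loss is $\ell$ and the data distribution is $\pi$. Starting from i.i.d. columns with law $\mu_0$, the algorithm is
$$\theta^i_{k+1}=\theta^i_k+\eta\,b^i_k+\sigma\eta^{1/\alpha}X^i_k,\tag{1}$$
where $\sigma>0$ and the $X^i_k$ are independent copies of $X$. For gradient descent,
$$b^i_k=-\mathbb E_{(x,y)\sim\pi}\big[\nabla h_x(\theta^i_k)^\top\partial_1\ell(f_{\Theta_k}(x),y)\big].\tag{2}$$
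For SGD, the expectation is replaced by an average over a fresh i.i.d. minibatch of any size.

We write $t=k\eta$ for the training time and $M_0^2=\mathbb E\|\theta_0^1\|^2$. Let $\mathcal F_k$ be the information available before step $k$. Thus $\Theta_k$ is $\mathcal F_k$-measurable, $b_k^i$ and $X_k^i$ are $\mathcal F_{k+1}$-measurable, and $(X_k^i)_i$ is independent of $\mathcal F_k$.

Wan et al. assume that $h_x$ and its first two derivatives are bounded by $\Psi(x)$, that the first two derivatives of $\ell(\cdot,y)$ are bounded by $\Phi(y)$, and that $\mathbb E_\pi[\Psi^2(1+\Phi^2)]\le B^2$. Their Theorem 3.1 concerns (2) with fixed $t$, $\kappa$ and $\varepsilon$. It states that $e_{\lfloor\kappa n\rfloor}(\Theta_{\lfloor t/\eta\rfloor})\le\varepsilon$ with probability $1-\varepsilon$, if $n$ is large and $\eta\le n^{-1-\alpha/2}$.

We consider three alternative assumptions.

**Assumption 1 (saturating activation).** The updates are those of gradient descent or SGD, and:

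- $h_x(\theta)=\varphi(\langle\theta,x\rangle)$ with $\|\varphi'(z)\|\le\psi(|z|)$, where $\psi$ is bounded, nonincreasing and integrable on $[0,\infty)$;
- $\|\partial_1\ell(\cdot,y)\|\le\Phi(y)$, and $\mathbb E_\pi[\Phi(y)^2(1+\|x\|^2)]<\infty$;
- for some $s_0>0$, we have $s(x)\ge s_0\|x\|$ for $\pi$-almost every $x$.

The first condition covers the sigmoid, $\tanh$, $\arctan$ and softsign. The last is automatic for Type-II and Type-III noise. For Type-I noise, it holds for nonnegative features, and for finite datasets with no input orthogonal to $\mathbf 1$.

**Assumption 2 (bounded updates).** $\mathbb E[\|b^i_k\|^2\mid\mathcal F_k]\le B^2$ for all $i,k$.

**Assumption 3 (linear growth).** $\|b^i_k\|\le B(1+\|\theta^i_k\|)$ for all $i,k$.

The last two assumptions require neither continuity nor a gradient structure. Under the hypotheses of Wan et al., gradient descent satisfies both, and SGD satisfies Assumption 2.

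Assumption 3 also allows a trained second layer. Write $\theta=(w,c)$ and $h_x(\theta)=c\,\max\{\langle w,x\rangle,0\}$. Each sample gradient then has norm at most $\Phi(y)\|x\|\|\theta\|$. So the assumption holds for bounded inputs and a Lipschitz loss such as cross-entropy, with or without weight decay. It holds in the same way for any Lipschitz activation.

**Theorem 3.1.** *Fix $\delta\in(0,1)$ and $0<t_0\le t_1$. Suppose that $M_0<\infty$.*

*(i) Under Assumption 1, there is a constant $C$ such that, for all $n\ge1$, all $\eta\in(0,1]$ and all $k$ with $k\eta\ge t_0$,*
$$\mathbb P\big(e_m(\Theta_k)\le Cm^{-r}\text{ for all }1\le m\le n\big)\ge1-\delta.\tag{3}$$

*(ii) Under Assumption 2, there is a constant $C$, depending only on $\delta$ and the law of $X$, such that for all $n,k\ge1$ and $\eta,\sigma>0$,*
$$\mathbb P\big(e_m(\Theta_k)\le C(m^{-r}+\Delta)\text{ for all }1\le m\le n\big)\ge1-\delta,\qquad \Delta=\frac{M_0+Bt}{\sigma t^{1/\alpha}n^r}.$$

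*(iii) Under Assumption 3, let $P$ be an orthogonal projection such that $PX$ is nonzero. There is a constant $C$ such that (3) holds for $P\Theta_k$, for all $n,\eta,k$ with $k\eta\in[t_0,t_1]$. With no moment condition on $\mu_0$, for each $\kappa\in(0,1)$ we still have $e_{\lfloor\kappa n\rfloor}(P\Theta_k)\le C_\kappa n^{-r}$ with probability at least $1-\delta$.*

Taking $P=I$ in (iii) recovers the theorem of Wan et al., with a rate and for every $\eta\le t$. Taking $P(w,c)=(w,0)$ shows that the first layer is compressible when both layers are trained, even if only the first receives noise.

For fixed $\sigma$, the term $\Delta$ in (ii) tends to zero whenever $t_0\le t=o(n^\gamma)$. Our next result shows that neither $r$ nor $\gamma$ can be improved. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process, and let $S=\sum_{j\ge1}\Gamma_j^{-2/\alpha}$.

**Theorem 3.2.** *Fix $X$, $\sigma$ and $\mu_0$ with $M_0<\infty$. Let $n\to\infty$, with $\eta,k,m$ allowed to depend on $n$.*

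*(a) Consider either the setting of Theorem 3.1(i), or that of Theorem 3.1(ii) with $m^r\Delta\to0$. Then, in distribution,*
$$e_m(\Theta_k)^2\to\frac1S\sum_{j>m}\Gamma_j^{-2/\alpha}\quad\text{if $m$ is fixed},$$
$$m^re_m(\Theta_k)\to(2rS)^{-1/2}\quad\text{if $m\to\infty$ and $m/n\to0$}.$$

*(b) There is a model satisfying the hypotheses of Wan et al. for which gradient descent has the following property. If $\eta\to0$ and $t/n^\gamma\to\infty$, then for every $\kappa\in(0,1)$,*
$$e_{\lfloor\kappa n\rfloor}(\Theta_k)\to\sqrt{1-\kappa}\quad\text{in probability}.$$

The limit in (b) is the worst error that any matrix can have. Thus the hypotheses of Wan et al. alone cannot give a time-uniform theorem, however small the step size.

## 4 Proof Strategy and Intermediate Results

Define the accumulated noise and the total length of the gradient steps by
$$L^i_k=\sigma\eta^{1/\alpha}\sum_{j<k}X^i_j,\qquad D^i_k=\eta\sum_{j<k}\|b^i_j\|.$$
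Let $Z_k$ be the matrix with columns $L_k^i$. These are independent copies of $\sigma t^{1/\alpha}X$, so the law of $e_m(Z_k)$ does not depend on $\sigma$, $\eta$ or $k$. The first step transfers compressibility from $Z_k$ to $\Theta_k$. It needs no independence between the trained columns.

**Proposition 4.1.** *Suppose that $\mathbb E(D_k^i)^2\le G^2$ for every $i$. With probability at least $1-\delta$,*
$$\max_m|e_m(\Theta_k)-e_m(Z_k)|\le C\,\frac{M_0+G}{\sigma t^{1/\alpha}n^r},$$
*where $C$ depends only on $\delta$ and the law of $X$.*

Assumption 2 gives $G=Bt$. To do better under Assumption 1, we follow a single unit and treat the influence of all other units as an adversary. Absorb $\sigma$ into $X$, fix $s_0>0$, and let
$$U=\{u\in\mathbb R^p:\|u\|=1,\ s(u)\ge s_0\}.$$
A *slab system* is a finite Borel measure $\nu$ on $U\times[1,\infty)$ with $M(\nu):=\int2w\,\nu(\mathrm du,\mathrm dw)<\infty$. It defines the bounded function
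$$V_\nu(\theta)=\nu\{(u,w):|\langle u,\theta\rangle|\le w\}.$$
Consider a process $\theta_{k+1}=\theta_k+\eta b_k+\eta^{1/\alpha}X_k$, with the measurability and independence properties of Section 3 and any initial law. We call it *$\nu$-admissible* if $\eta\le1$ and
$$\mathbb E[\|b_k\|\mid\mathcal F_k]\le V_\nu(\theta_k),\qquad\mathbb E[\|b_k\|^2\mid\mathcal F_k]\le B^2.$$
For $t\ge1$, let
$$A_\nu(t)=\sup\ \mathbb E\Big[\eta\sum_{0\le k<t/\eta}V_\nu(\theta_k)\Big].$$
The supremum runs over all $\nu$-admissible processes, and in particular over all $\eta\le1$.

**Theorem 4.2.** *For every slab system $\nu$ and every $\varepsilon>0$, there is a constant $C$ such that $A_\nu(t)\le Ct^{1-1/\alpha+\varepsilon}$ for all $t\ge1$.*

The exponent $1-1/\alpha$ is that of the time spent in a slab without any drift. No smallness condition is placed on $\nu$.

The proof has three ingredients. A rescaling inequality shows that a sufficiently good occupation bound at one time scale improves itself at all larger scales. This makes the conclusion stable when a system of small mass is added to $\nu$. Finally, we induct on the dimension spanned by the normals $u$. Far from the origin in a direction $\omega$, only the slabs with $u\perp\omega$ matter, up to a small mass, and their normals span a smaller space. A Lyapunov function joins these local estimates. The localization in cones is borrowed from geometric methods for many-body Schrödinger operators (Simon, 1977).

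**Corollary 4.3.** *Under Assumption 1, $\mathbb E(D^i_k)^2\le Ck\eta$, with $C$ independent of $n$, $i$, $k$ and $\eta\le1$.*

Since $\alpha<2$, the resulting value $G=C\sqrt t$ grows more slowly than $t^{1/\alpha}$. This is why Proposition 4.1 becomes uniform in time.

Under Assumption 3, the updates of a large column can be as large as the column itself, so the comparison above does not apply. We instead dominate the columns by independent heavy-tailed variables, and show that a large noise increment near the end of training cannot be undone.

## 5 Conclusion

We obtained the exact compression rate of heavy-tailed SGD and showed that it holds uniformly in width, step size and time for saturating networks. We also found the sharp horizon for general bounded models, and extended the upper bound to two trained layers on bounded time intervals.

Several limitations remain. (i) As in Wan et al., the criterion concerns the weight matrix, and we make no claim about the predictions of the pruned network. (ii) The constant in Theorem 3.1(i) comes from a compactness argument and depends on the data distribution. (iii) The probability bound holds for each iteration, rather than for all iterations simultaneously. (iv) Uniformity in time for ReLU networks or a trained second layer is not established here.

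# Appendix

- Section A constructs the incompressible example of Theorem 3.2(b).
- Section B collects the technical lemmas.
- Section C proves the intermediate results, followed by Theorems 3.1 and 3.2(a).

## A Incompressibility Beyond the Critical Horizon

**The model.** Choose a unit vector $u$ with $s(u)>0$, and put $\varsigma=(\sigma s(u))^\alpha$. Let $\pi$ be a point mass with input $x=u$. For a small $\epsilon\in(0,1/\varsigma]$, take
$$h_x(\theta)=\varphi(\langle\theta,x\rangle),\qquad\varphi(z)=-\epsilon\varsigma\big(\sin z+\tfrac12\sin2z\big).$$
Let $\ell$ be a smooth nonnegative loss with bounded first and second derivatives, such that $\ell(f,y)=f+3$ for $|f|\le2$. The hypotheses of Wan et al. hold.

Since $|f_\Theta|\le3/2$, the update (2) equals $b(\langle\theta_k^i,u\rangle)u$, where
$$b=\epsilon\varsigma g,\qquad g(z)=\cos z+\cos2z.$$

**The current.** We use the corrector method of periodic homogenization. Let $\mathcal A$ be the Banach algebra of real $2\pi$-periodic functions with $\sum_j(1+|j|)^3|\hat f_j|<\infty$, and write $\overline f=\hat f_0$. Let $\mathcal L$ and $\mathcal H$ be the Fourier multipliers $-\varsigma|j|^\alpha$ and $\mathrm ij|j|^{-\alpha}$, both zero at $j=0$. The operator $\mathcal H$ is bounded on $\mathcal A$ and antisymmetric in $L^2$.

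For small $\epsilon$, a Neumann series solves $w=1+\epsilon\mathcal H(gw)$ in $\mathcal A$. Define $\chi$ by $\hat\chi_0=0$ and $\hat\chi_j=\epsilon|j|^{-\alpha}\widehat{(gw)}_j$, and put $v=\overline{bw}$. Then $\chi'=w-1$ and $\mathcal L\chi=v-bw$. Hence
$$\mathcal L\chi+b\chi'=v-b,\qquad\sum_jj^4|\hat\chi_j|<\infty.\tag{4}$$

We have $\overline g=\overline{g\mathcal Hg}=0$ and $\mathcal Hg=-(\sin z+2^{1-\alpha}\sin2z)$. By antisymmetry,
$$\overline{g\,\mathcal H(g\mathcal Hg)}=-\overline{g(\mathcal Hg)^2}=-\frac{2^{2-\alpha}-1}{4}.$$
Therefore $v=-\varsigma\epsilon^3(2^{2-\alpha}-1)/4+O(\epsilon^4)$. Fix $\epsilon$ so that $v\ne0$.

**The iterates.** Let $z_k=\langle\theta^i_k,u\rangle$. Then
$$\mathbb E[\chi(z_{k+1})\mid\mathcal F_k]=\sum_j\hat\chi_je^{\mathrm ijz_k}e^{\eta(\mathrm ijb(z_k)-\varsigma|j|^\alpha)}=\chi(z_k)+\eta(v-b(z_k))+O(\eta^2).$$
The error is uniform, by (4) and the bound $|e^\zeta-1-\zeta|\le|\zeta|^2/2$ for $\operatorname{Re}\zeta\le0$.

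Since $\chi$ is bounded and Lipschitz, the conditional variance of $\chi(z_{k+1})$ is at most $C\,\mathbb E\min\{1,\eta^{2/\alpha}\|X\|^2\}\le C\eta$. Summing and using the orthogonality of martingale increments gives
$$\Big\|\eta\sum_{j<k}b(z_j)-vt\Big\|_{L^2}\le C(1+\sqrt t+\eta t).$$

Let $W$ be the matrix whose columns all equal $vtu$. Lemma B.2(a) gives $\|Z_k\|_F=O_{\mathbb P}((nt)^{1/\alpha})$, so
$$\frac{\|\Theta_k-W\|_F}{\|W\|_F}=O_{\mathbb P}\big(t^{-1}+t^{-1/2}+\eta+n^rt^{1/\alpha-1}\big).$$
This tends to zero because $\gamma=r/(1-1/\alpha)$. Since $e_m(W)=\sqrt{1-m/n}$, Lemma B.1 proves Theorem 3.2(b). ∎

## B Technical Lemmas

### B.1 Compression

**Lemma B.1.** *If $Z\ne0$, then $|e_m(W)-e_m(Z)|\le2\|W-Z\|_F/\|Z\|_F$ for all $m$.*

*Proof.* The case $W=0$ is clear. Otherwise, $e_m(W)$ is the distance from $W/\|W\|_F$ to the set of matrices with at most $m$ nonzero columns. This distance is 1-Lipschitz, and the two normalized matrices differ by at most $2\|W-Z\|_F/\|Z\|_F$. ∎

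Part (a) of the next lemma is a simple case of an inequality of Marcus and Pisier (1984).

**Lemma B.2.** *(a) Let $Y_1,\dots,Y_n\ge0$ be i.i.d. with $\mathbb P(Y_1>z)\le(H/z)^\alpha$ for all $z>0$. With probability at least $1-\delta$, their decreasing rearrangement satisfies $Y_{(j)}\le H(2en/(\delta j))^{1/\alpha}$ for all $j$. On this event, for all $m\ge1$,*
$$\Big(\sum_{j\ge m}Y_{(j)}^2\Big)^{1/2}\le C_{\alpha,\delta}Hn^{1/\alpha}m^{-r}.$$

*(b) There is $c>0$, depending only on $\delta$ and the law of $X$, such that independent copies $X^i$ satisfy $\mathbb P(\max_{i\le n}\|X^i\|\ge cn^{1/\alpha})\ge1-\delta$ for all $n$.*

*Proof.* (a) The $j$-th inequality fails with probability at most $\binom nj(\delta j/(2en))^j\le(\delta/2)^j$. These probabilities sum to at most $\delta$. The last claim follows from $\sum_{j\ge m}j^{-2/\alpha}\le C_\alpha m^{-2r}$.

(b) If $cn^{1/\alpha}\ge1$, the failure probability is at most $\exp(-c'c^{-\alpha})$, where $c'$ comes from the lower tail bound. Choose $c$ to make this at most $\delta$. Only finitely many $n$ remain. Since $\mathbb P(X=0)=0$, decreasing $c$ covers them too. ∎

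### B.2 Occupation times

In this subsection and in Section C.1, $\sigma$ is absorbed into $X$ and the unit index is dropped. The identity in the next proof is known; see Salminen and Yor (2007).

**Lemma B.3.** *Let $\beta\in(\alpha-1,1)$. There is $c>0$ such that, for all $u\in U$, $y\in\mathbb R$ and $\eta\le1$,*
$$\mathbb E|y+\eta^{1/\alpha}\langle u,X\rangle|^\beta-|y|^\beta\ge c\,\eta\,(1+|y|)^{\beta-\alpha}.$$

*Proof.* Put $\tau=\eta s(u)^\alpha$ and $Y=\langle u,X\rangle/s(u)$. We have $|y|^\beta=c_\beta\int_0^\infty(1-\cos y\xi)\xi^{-1-\beta}\,\mathrm d\xi$ with $c_\beta>0$. By Fubini's theorem, the left side of the claim equals
$$c_\beta\int_0^\tau\!\!\int_0^\infty\cos(y\xi)\,e^{-v\xi^\alpha}\xi^{\alpha-\beta-1}\,\mathrm d\xi\,\mathrm dv=c'\int_0^\tau\mathbb E|y+v^{1/\alpha}Y|^{\beta-\alpha}\,\mathrm dv.$$
The equality is Parseval's identity. Indeed, for $0<\alpha-\beta<1$, the Fourier transform of $|x|^{\beta-\alpha}$ is a positive multiple of $|\xi|^{\alpha-\beta-1}$. Now restrict the expectation to $|Y|\le1$ and use $\eta s_0^\alpha\le\tau\le C$. ∎

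For $t\ge1$, define the largest expected time spent in a slab of half-width one:
$$a_\nu(t)=\sup\ \mathbb E\Big[\eta\sum_{0\le k<t/\eta}\mathbf 1\{|\langle u,\theta_k\rangle-y|\le1\}\Big].$$
The supremum is over $\nu$-admissible processes, $u\in U$ and $y\in\mathbb R$. We omit $\nu$ when it is clear.

An admissible process remains admissible when it is restarted at a finite stopping time and conditioned on an event of its past. Thus the bounds defining $A$ and $a$ also hold conditionally after stopping times. Both functions are finite and nondecreasing. For integers $N\ge1$,
$$A(Nt)\le NA(t),\qquad A(t)\le M(\nu)\,a(t).\tag{5}$$
The second inequality holds because a slab of half-width $w\ge1$ is covered by $\lceil w\rceil\le2w$ slabs of half-width one. We will often use $t\le\eta\lceil t/\eta\rceil\le2t$ for $t\ge1$.

**Lemma B.4 (rescaling).** *There is $C_0$, depending only on $s_0$ and the law of $X$, such that for all $\tau\ge1$ and integers $N\ge1$,*
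$$a(N\tau)\le a(\tau)\Big(C_0N^{1-1/\alpha}+N^2\frac{A(\tau)}{\tau^{1/\alpha}}\Big).$$

*Proof.* Fix an admissible process and a slab $\{|\langle u,\cdot\rangle-y|\le1\}$. Let $K=\lceil\tau/\eta\rceil$. Let $H_j$ be the event that the process visits the slab during the block $jK\le k<(j+1)K$. By restarting at the first visit in each block, the expected occupation time is at most $a(\tau)\sum_{j<N}\mathbb P(H_j)$.

Let $\mathcal G=\{D_{NK}\le\tau^{1/\alpha}\}$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le NA(\tau)\tau^{-1/\alpha}$. On $\mathcal G\cap H_j$,
$$|\langle u,\theta_0+L_{jK}\rangle-y|\le1+\tau^{1/\alpha}+Y_j,\qquad Y_j=\max_{0\le k<K}\|L_{jK+k}-L_{jK}\|.$$
The variables $\theta_0$, $L_{jK}$ and $Y_j$ are independent, and $\mathbb EY_j\le C\tau^{1/\alpha}$ by Lévy's inequality. For $j\ge1$, the density of $\langle u,L_{jK}\rangle$ is at most $s_0^{-1}(j\tau)^{-1/\alpha}$. Hence $\mathbb P(\mathcal G\cap H_j)\le Cj^{-1/\alpha}$. Sum over $j$, bounding the term $j=0$ by one. ∎

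Call $\nu$ *negligible* if $A_\nu(t)=o(t^{1/\alpha})$ as $t\to\infty$.

**Lemma B.5.** *(a) If $\nu$ is negligible, then $a(t)$ and $A(t)$ are $O(t^{1-1/\alpha+\varepsilon})$ for every $\varepsilon>0$.*

*(b) For each $M>0$ there is $\delta_M>0$ with the following property. If $M(\nu)\le M$ and $a(\tau)\le\delta_M\tau^{1/\alpha}$ for some $\tau\ge1$, then $\nu$ is negligible.*

*Proof.* (a) Choose $N\ge2$ with $C_0N^{1-1/\alpha}+1\le N^{1-1/\alpha+\varepsilon}$. For all large $\tau$, Lemma B.4 gives $a(N\tau)\le N^{1-1/\alpha+\varepsilon}a(\tau)$. Iterate, and use monotonicity and (5).

(b) Since $1-1/\alpha<1/\alpha$, we can choose $N\ge2$ with $C_0N^{1-1/\alpha}+1\le N^{1/\alpha}/2$. Set $\delta_M=1/(MN^2)$. By Lemma B.4 and (5), replacing $\tau$ by $N\tau$ at least halves the ratio $a(\tau)/\tau^{1/\alpha}$. The hypothesis therefore persists, and the ratio tends to zero along $N^j\tau$. Monotonicity and (5) finish the proof. ∎

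Let $\nu^+$ be the image of $\nu$ under $(u,w)\mapsto(u,w+1)$.

**Lemma B.6 (stability).** *Let $M>0$, and suppose that $\nu_0^+$ is negligible. There is $\zeta>0$ such that $\nu=\nu_0+\nu_1$ is negligible whenever $M(\nu)\le M$ and the slab system $\nu_1$ has total mass at most $\zeta$.*

*Proof.* Take a $\nu$-admissible process. Set $q_k=V_{\nu_1}(\theta_k)/V_\nu(\theta_k)$, with $0/0=0$. Let $T$ be the first $k$ with $\eta\sum_{j<k}q_j\|b_j\|>1$. Since $\mathbb E[q_j\|b_j\|]\le\zeta$, for $\tau\ge1$ we have
$$\mathbb P(T<\lceil\tau/\eta\rceil)\le2\tau\zeta.$$

Let $\theta'$ have the same initial point and noise as $\theta$, and drift $(1-q_k)b_k\mathbf 1\{k<T\}$. For $k<T$ we have $\|\theta'_k-\theta_k\|\le1$, and so $V_{\nu_0}(\theta_k)\le V_{\nu_0^+}(\theta'_k)$. Thus $\theta'$ is $\nu_0^+$-admissible.

Before $T$, a visit of $\theta$ to a slab of half-width one is a visit of $\theta'$ to the concentric slab of half-width two. Therefore
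$$a_\nu(\tau)\le2a_{\nu_0^+}(\tau)+4\tau^2\zeta.$$
By Lemma B.5(a), we can choose $\tau$ so that the first term is at most $\delta_M\tau^{1/\alpha}/2$. Then choose $\zeta$ so that the second term satisfies the same bound, and apply Lemma B.5(b). ∎

## C Proofs

### C.1 Proof of Theorem 4.2

By Lemma B.5(a), it suffices to show that every slab system is negligible. We prove by induction on $q$ that this holds when the normals lie in a subspace $E$ of dimension at most $q$. For $q=0$ the system is zero.

Let $\dim E=q\ge1$. We may assume that $U\cap E$ contains a basis $u_1,\dots,u_q$ of $E$, since otherwise the induction hypothesis applies. Let $\Pi$ be the orthogonal projection onto $E$, and write $|\theta|_E=\|\Pi\theta\|$ and $V=V_\nu$. Fix $\beta\in(\alpha-1,1)$. All constants below are uniform over admissible processes.

**Step 1: a local estimate far from the origin.** For a unit vector $\omega\in E$, let $\nu_{\omega,\epsilon}$ be the restriction of $\nu$ to
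$$\{(u,w):|\langle u,\omega\rangle|\le\epsilon\ \text{ or }\ w\ge1/\epsilon\}.$$
As $\epsilon\downarrow0$, these sets decrease to $\{\langle u,\omega\rangle=0\}$. Let $\nu_0$ be the restriction of $\nu$ to this limit set. Its normals lie in $E\cap\omega^\perp$, so $\nu_0^+$ is negligible by induction. By Lemma B.6, $\nu_{\omega,\epsilon}$ is negligible for some $\epsilon=\epsilon(\omega)\in(0,1)$.

Cover the unit sphere of $E$ by finitely many open balls with centers $\omega_l$ and radii $\epsilon_l/4$, where $\epsilon_l=\epsilon(\omega_l)$. Put $\rho=\min_l\epsilon_l/4$ and $R_1=\max_l2/\epsilon_l^2$.

Suppose that $R=|z|_E\ge R_1$, and that $\Pi z/R$ lies in the $l$-th ball. If $\|\theta-z\|\le\rho R$, then every slab $(u,w)$ omitted from $\nu_{\omega_l,\epsilon_l}$ satisfies
$$|\langle u,\theta\rangle|\ge R\epsilon_l/2\ge1/\epsilon_l>w.$$
Hence $V=V_{\nu_{\omega_l,\epsilon_l}}$ on the closed ball of radius $\rho R$ around $z$.

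Start an admissible process at $z$, and let $T_z$ be its first exit index from this ball. Switching off its drift from $T_z$ onward makes it $\nu_{\omega_l,\epsilon_l}$-admissible. Since $\beta/\alpha>1-1/\alpha$, Lemma B.5(a) gives the following bound. For $\tau\ge1$, $K=\lceil\tau/\eta\rceil$ and $T=T_z\wedge K$,
$$\mathbb ED_T\le\mathbb E\Big[\eta\sum_{k<T}V(\theta_k)\Big]\le C\tau^{\beta/\alpha}.\tag{6}$$

Let $\mathcal G=\{\max_{k\le K}\|L_k\|+D_T\le\rho R\}$. On $\mathcal G$ we have $\|\theta_T-z\|\le\rho R$, so $T=K<T_z$. Markov's and Lévy's inequalities give $\mathbb P(\mathcal G^c)\le C\tau^{1/\alpha}/R$. We can therefore fix $\lambda>0$ such that
$$\mathbb P(\mathcal G)\ge\tfrac12\qquad\text{whenever }R\ge R_1\text{ and }1\le\tau\le\lambda R^\alpha.\tag{7}$$

**Step 2: a Lyapunov estimate over one stage.** Let
$$F(\theta)=\sum_{j=1}^q|\langle u_j,\theta\rangle|^\beta.$$
Then $0\le F(\theta)\le q|\theta|_E^\beta$ and $|F(\theta)-F(\theta')|\le q\|\theta-\theta'\|^\beta$. For each starting point $z$, we construct a stopping time $T\ge1$, called a *stage*, such that
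$$\mathbb E\Big[\eta\sum_{k<T}V(\theta_k)\Big]\le C\big(\mathbb EF(\theta_T)-F(z)\big).\tag{8}$$
Let $R=|z|_E$, and let $R_0\ge\max\{R_1,\lambda^{-1/\alpha}\}$ be a large constant.

*Case $R>R_0$.* Take $T$ as in Step 1, with $\tau=\lambda R^\alpha$. By (6), the left side of (8) is at most $CR^\beta$. Lemma B.3 and optional stopping give
$$\mathbb EF(z+L_T)-F(z)\ge c\,\mathbb E\Big[\eta\sum_{k<T}(1+|z+L_k|_E)^{\beta-\alpha}\Big]\ge c_1R^\beta.$$
The last inequality uses (7): on $\mathcal G$, we have $\eta T\ge\lambda R^\alpha$ and $|z+L_k|_E\le2R$ for $k<T$. By Jensen's inequality and (6),
$$\mathbb E|F(\theta_T)-F(z+L_T)|\le q(\mathbb ED_T)^\beta\le CR^{\beta^2}.$$
Fix $R_0$ so large that this is at most $c_1R^\beta/2$ for all $R>R_0$. This proves (8), with $\eta T\le\lambda R^\alpha+1$.

*Case $R\le R_0$.* Here $F(z)\le F_0:=qR_0^\beta$. Divide time into blocks of $\lceil1/\eta\rceil$ steps. Given the past, the total drift length in a block has second moment at most $4B^2$. For $h\ge1$, the noise increment in direction $u_1$ exceeds $2h$ in absolute value with probability at least $ch^{-\alpha}$. So $\langle u_1,\theta\rangle$ changes by more than $h$ over the block with conditional probability at least
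$$ch^{-\alpha}-4B^2h^{-2}.$$
Since $\alpha<2$, we can fix $h\ge2(2F_0+2)^{1/\beta}$ for which this is positive. Such a change forces $F\ge2F_0+2$ at one end of the block.

Consequently, there is a fixed number $N_*$ of blocks within which $F$ reaches $2F_0+2$ with probability at least $1/2$. Stop when this happens, or after $N_*$ blocks if it does not. Then $\mathbb EF(\theta_T)-F(z)\ge1$ and $\eta T\le2N_*$. Since $V$ is bounded, (8) follows.

**Step 3: joining the stages.** Let $t\ge\max\{2N_*,\lambda R_0^\alpha\}$, and take any admissible process. Run successive stages, with endpoints $0=T_0<T_1<\cdots$. The estimates above hold conditionally at the start of each stage.

Let $J$ be the first $j$ such that $\eta T_j\ge t$ or $\lambda|\theta_{T_j}|_E^\alpha>t$. Then $J\le\lceil t/\eta\rceil$. Each earlier stage has duration at most $t+1$, so $\eta T_J\le3t$. Sum (8) over these stages. The Hölder bound on $F$, Jensen's and Lévy's inequalities, and (5) give
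$$\mathbb E\Big[\eta\sum_{k<T_J}V(\theta_k)\Big]\le C\,\mathbb E\big[F(\theta_{T_J})-F(\theta_0)\big]\le C\big(t^{1/\alpha}+A(t)\big)^\beta.$$

If $\eta T_J<t$, then (6) and (7) apply at $z=\theta_{T_J}$ with $\tau=t$. Until the process leaves the ball around $z$, the remaining steps contribute at most $Ct^{\beta/\alpha}$ in expectation. It leaves within the remaining time with probability at most $1/2$, and the expected contribution after leaving is at most $A(t)$.

Taking the supremum over admissible processes, we obtain
$$A(t)\le C\big(t^{1/\alpha}+A(t)\big)^\beta+Ct^{\beta/\alpha}+\tfrac12A(t).$$
Since $A(t)$ is finite and $\beta<1$, this implies $A(t)=O(t^{\beta/\alpha})$. Thus $\nu$ is negligible, which completes the induction. ∎

### C.2 Proof of Corollary 4.3

For both gradient descent and SGD,
$$\mathbb E[\|b^i_k\|\mid\mathcal F_k]\le\mathbb E_\pi\big[\Phi(y)\|x\|\psi(|\langle\theta^i_k,x\rangle|)\big],$$
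where $\mathbb E_\pi$ integrates over $(x,y)$ only. Assumption 2 holds with $B^2=\psi(0)^2\,\mathbb E_\pi[\Phi^2\|x\|^2]$.

For $j\ge1$, put $c_j=\psi(j-1)-\psi(j)\ge0$. Then
$$\psi(z)\le\sum_{j\ge1}c_j\mathbf 1\{z\le j\},\qquad\sum_{j\ge1}jc_j=\sum_{j\ge0}\psi(j)<\infty.$$
Let $\nu$ be the image of the measure $c_j\Phi(y)\|x\|\,\pi(\mathrm dx,\mathrm dy)$, restricted to $x\neq0$, under
$$(x,y,j)\mapsto\big(x/\|x\|,\ 1+j/\|x\|\big).$$
Its normals lie in $U$, with $s_0$ multiplied by $\sigma$. Also $M(\nu)\le2\sum_jc_j\mathbb E_\pi[\Phi(y)(\|x\|+j)]<\infty$. Every unit is $\nu$-admissible, and $\nu$ does not depend on $n$ or $\eta$.

Since $1-1/\alpha<1/2$, Theorem 4.2 gives $A(t)\le C\sqrt t$. For $t=k\eta\ge1$, expand the square and condition, as in Kac's moment formula:
$$\mathbb E(D^i_k)^2=\eta^2\sum_{j<k}\mathbb E\|b^i_j\|^2+2\eta\sum_{j<k}\mathbb E\Big[\|b^i_j\|\,\mathbb E[D^i_k-D^i_{j+1}\mid\mathcal F_{j+1}]\Big].$$
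This is at most $B^2t+2A(t)^2\le Ct$. For $t<1$, Minkowski's inequality gives $\mathbb E(D^i_k)^2\le B^2t^2\le B^2t$. ∎

### C.3 Proof of Proposition 4.1

We have $\|\theta^i_k-L^i_k\|\le\|\theta^i_0\|+D^i_k$, so $\mathbb E\|\Theta_k-Z_k\|_F^2\le n(M_0+G)^2$. By Markov's inequality and Lemma B.2(b), with probability at least $1-\delta$,
$$\|\Theta_k-Z_k\|_F\le\sqrt{2n/\delta}\,(M_0+G),\qquad\|Z_k\|_F\ge c\,\sigma(nt)^{1/\alpha}.$$
Apply Lemma B.1. ∎

### C.4 Proof of Theorem 3.1

**Parts (i) and (ii).** By Lemma B.2, with probability at least $1-\delta/2$ we have $e_m(Z_k)\le Cm^{-r}$ for all $m$. Apply Proposition 4.1 with $\delta/2$.

For (ii), take $G=Bt$, which is valid by Minkowski's inequality. For (i), take $G=C\sqrt t$ from Corollary 4.3. The ratio $(M_0+C\sqrt t)/t^{1/\alpha}$ is bounded on $[t_0,\infty)$. Hence the comparison error is at most $Cn^{-r}\le Cm^{-r}$.

**Part (iii).** We may assume that $B>0$. Since $e_m\le1$, we may also assume that $n$ exceeds any fixed constant. The discrete Grönwall inequality gives, for $j\le k$,
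$$1+\|\theta^i_j\|\le e^{Bt_1}Y^i_j,\qquad Y^i_j=1+\|\theta^i_0\|+\max_{l\le j}\|L^i_l\|.\tag{9}$$

*The discarded columns.* The variables $Y^i_k$ are i.i.d. in $i$. If $M_0<\infty$, then $\mathbb P(Y^i_k>z)\le Cz^{-\alpha}$, uniformly over $k\eta\le t_1$. By (9) and Lemma B.2(a), with probability at least $1-\delta/2$,
$$\|P\Theta_k-(P\Theta_k)^{(m)}\|_F\le Cn^{1/\alpha}m^{-r}\quad\text{for all }m.\tag{10}$$

For arbitrary $\mu_0$, the laws of $Y_k^i$ are still uniformly tight. Choose $H_\kappa$ with $\mathbb P(Y_k^i>H_\kappa)\le\kappa\delta/2$. With probability at least $1-\delta/2$, at most $\lfloor\kappa n\rfloor$ of these variables exceed $H_\kappa$. Then
$$\|P\Theta_k-(P\Theta_k)^{(\lfloor\kappa n\rfloor)}\|_F\le e^{Bt_1}H_\kappa\sqrt n.\tag{11}$$

*The full norm.* It remains to show, for arbitrary $\mu_0$, that $\|P\Theta_k\|_F\ge cn^{1/\alpha}$ with probability at least $1-\delta/2$.

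Consider the last $J\le k$ steps. Put $\tau=J\eta$, and $W_j^i=L^i_j-L^i_{k-J}$ for $k-J\le j\le k$. For $h\ge\sigma t_1^{1/\alpha}$ and $\Lambda\ge1$, the tail bounds give
$$\mathbb P(\|PW^i_k\|>h)\ge c_1\tau h^{-\alpha},\qquad\mathbb P\big(\max_j\|W^i_j\|>\Lambda h\big)\le C_1\tau(\Lambda h)^{-\alpha}.$$
Fix $\Lambda$ with $C_1\Lambda^{-\alpha}\le c_1/2$, and set
$$\tau_*=\min\{t_0,(4\Lambda Be^{Bt_1})^{-1}\},\qquad J=\max\{1,\lfloor\tau_*/\eta\rfloor\}.$$
Then $J\le k$ and $\tau\ge\tau_*/2$. Moreover, either $J=1$ or $\tau\le\tau_*$.

By tightness, fix $H$, independent of $\eta$ and $k$, with $\mathbb P(Y^i_{k-J}\le H)\ge1/2$. The events
$$\mathcal E_i=\big\{Y^i_{k-J}\le H,\ \ \|PW^i_k\|>h,\ \ \max_j\|W^i_j\|\le\Lambda h\big\}$$
are independent. Since $W^i$ is independent of $Y^i_{k-J}$, each has probability at least $c_1\tau_*h^{-\alpha}/8$.

On $\mathcal E_i$, inequality (9) gives $\|\theta^i_{k-J}\|\le e^{Bt_1}H$ and
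$$D^i_k-D^i_{k-J}\le B\tau e^{Bt_1}\Big(H+\max_{k-J\le j<k}\|W^i_j\|\Big)\le Bt_1e^{Bt_1}H+h/4.$$
Indeed, the maximum is zero if $J=1$, and otherwise $\tau\le\tau_*$. Thus $\|P\theta^i_k\|\ge3h/4-C$ on $\mathcal E_i$.

Take $h=c_2n^{1/\alpha}$, with $c_2$ so small that $\exp(-c_1\tau_*c_2^{-\alpha}/8)\le\delta/2$. For large $n$, some $\mathcal E_i$ occurs with probability at least $1-\delta/2$, and then $\|P\Theta_k\|_F\ge h/2$. Dividing (10) and (11) by this bound proves (iii). ∎

### C.5 Proof of Theorem 3.2(a)

In both settings, Proposition 4.1 shows that $m^r|e_m(\Theta_k)-e_m(Z_k)|\to0$ in probability. It therefore suffices to consider a matrix whose columns are $n$ independent copies of $X$. We follow the order-statistics method of LePage et al. (1981).

Let $Q(v)=\inf\{z:\mathbb P(\|X\|>z)\le v\}$. Then $Q(v)\le Cv^{-1/\alpha}$, and $Q(v)\sim(c_X/v)^{1/\alpha}$ as $v\downarrow0$. The decreasingly ordered column norms have the joint law of $(Q(\Gamma_j/\Gamma_{n+1}))_{j\le n}$. Set
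$$y_{j,n}=\frac{Q(\Gamma_j/\Gamma_{n+1})^2}{(c_X\Gamma_{n+1})^{2/\alpha}}.$$
The squared compression error has the law of $\sum_{m<j\le n}y_{j,n}\big/\sum_{j\le n}y_{j,n}$.

We have $y_{j,n}\le C\Gamma_j^{-2/\alpha}$. Almost surely $\Gamma_j/j\to1$, so $y_{j,n}\Gamma_j^{2/\alpha}\to1$ uniformly over $j\le j_n$ whenever $j_n=o(n)$. Dominated convergence gives $\sum_{j\le n}y_{j,n}\to S$ and proves the claim for fixed $m$.

If $m\to\infty$ and $m/n\to0$, take $j_n=\lceil\sqrt{mn}\rceil$. The terms with $j>j_n$ contribute $O(j_n^{-2r})=o(m^{-2r})$. The remaining terms satisfy
$$\sum_{m<j\le j_n}y_{j,n}\sim\sum_{m<j\le j_n}j^{-2/\alpha}\sim\frac{m^{-2r}}{2r}.$$
Dividing by $\sum_{j\le n}y_{j,n}$ and taking square roots proves the second claim. ∎
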